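# An Exact Local Relevancy Criterion for Block-Wise Construction of Relational Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise propositionalization assembles conjunctive features from smaller blocks and discards unneeded blocks along the way. Kuželka and Železný gave a sufficient condition for discarding a tree-shaped block. We give a weaker condition that also applies to cyclic blocks. It is necessary and sufficient for a block to be replaceable in every context, where contexts may use new predicates. On some inputs of size polynomial in $n$, it lowers the number of retained blocks from at least $2^n$ to at most $4n+3$.

Let $\kappa$ be the least number of blocks that pruning of this kind can retain. For non-recursive templates whose individual productions can be evaluated in polynomial time, we give a zero-error randomized algorithm with an NP oracle that runs in expected time polynomial in the input size and $\kappa$. It returns a set of features that dominates all features and uses as few distinct blocks as possible. Under standard complexity assumptions, the oracle cannot be removed and $\kappa$ cannot be replaced by the size of the output.

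## 1. Introduction

In propositionalization, first-order conjunctions serve as the columns of a Boolean table whose rows are relational examples. Most candidate columns can be omitted in classification, because another column covers all of their positive examples and no additional negative ones (Lavrač et al., 1999). The remaining, *relevant*, columns are well understood for itemsets. They are tied to closed sets (Garriga et al., 2008) and can be listed in output-polynomial time (Grosskreutz, 2012).

Two approaches are available for relational features. Kuželka and Železný (2009; 2011) build tree-shaped features bottom-up from blocks. By their relevancy theorem (2009, Theorem 4.4), a block can be dropped if one conjunction of other blocks is at least as general on the positive examples and at least as specific on the negative ones. We call this the *inclusion rule*. It is the basis of their system RelF and the closest predecessor of our work.

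The other approach forms least general generalizations, or products, of positive examples (Plotkin, 1970). It underlies the algorithms for fitting tree-shaped and bounded-treewidth queries (Barceló & Romero, 2017; Funk et al., 2019; ten Cate et al., 2023a). As we shall see, both approaches can retain exponentially more blocks than necessary, even when they are combined.

The aim of this paper is to determine how far block-wise pruning can go, and to approach that limit on every input. An occurrence of a block needs only one witness in each positive example. Its replacement therefore has to preserve only those witnesses, and different occurrences may receive different replacements. The step from one replacement to many is similar in spirit to the step from antichains to bisimulation up to congruence for automata (Bonchi & Pous, 2013).

Section 2 defines a non-recursive feature language that includes cyclic features. Section 3 proves the exact criterion (Theorem 3.4) and derives a polynomial-time filter from it. Section 4 shows that the criterion is preserved under composition and identifies the optimal number $\kappa$ of retained blocks (Theorem 4.3). Section 5 gives the oracle algorithm, whose expected time is polynomial in the input size and $\kappa$ (Theorem 5.1). Section 6 proves the exponential gaps and the complexity lower bounds, and Section 7 concludes.

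## 2. Features

An *example* is a finite set of ground atoms. We assume that the consequences of any background theory have already been added to it. The positive and negative examples form sets $E^+$ and $E^-$, and $m=|E^+|+|E^-|\ge1$.

**Definition 2.1 (Template)** *A* template *consists of finitely many* types*, each with an arity, a strict partial order $\prec$ on the types, and finitely many* productions
$$\rho:\quad t(\bar x)\leftarrow \beta\,;\ t_1(\bar z_1),\dots,t_r(\bar z_r)\qquad(r\ge0).$$
*Here $\beta$ is a conjunction of function-free atoms, $\bar x$ is a tuple of distinct variables of $\beta$, each $\bar z_j$ is a tuple of variables of $\beta$, and $t_j\prec t$. One type, $\mathsf{top}$, has arity $0$ and occurs on no right-hand side. The other types are* inner.

**Definition 2.2 (Block)** *If each $T_j$ is a non-empty set of blocks of type $t_j$, then $F=\rho[T_1,\dots,T_r]$ is a* block *of type $t$. Its* children *are the members of the $T_j$. It denotes the formula*
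$$F(\bar x)=\exists\bar y\,\Big(\beta\wedge\bigwedge_j\bigwedge_{G\in T_j}G(\bar z_j)\Big),$$
*where $\bar y$ lists the variables of $\beta$ outside $\bar x$. A* feature *is a block of type $\mathsf{top}$.*

A template has finitely many blocks. We assume that at least one is a feature.

The declaration $p(+c,-c_1,\dots,-c_r)$ of Kuželka and Železný becomes the production $c(x)\leftarrow p(x,y_1,\dots,y_r);\,c_1(y_1),\dots,c_r(y_r)$. A declaration without an input gets the head $\mathsf{top}$. We call the resulting templates *tree templates*. They generate the tree-shaped features of those authors, up to repetition of identical subtrees. Other templates generate cycles, as do the productions
$$\mathsf{top}\leftarrow bond(x,z);\,path(x,z),\qquad path(x,z)\leftarrow bond(x,y)\wedge bond(y,z).$$

Let $\mathrm{Sol}_I(\rho)$ be the set of assignments that satisfy $\beta$ in the example $I$. The *domain* $\mathrm{dom}_I(F)$ is the set of tuples that satisfy $F$ in $I$. Thus
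$$\mathrm{dom}_I(F)=\{h(\bar x): h\in \mathrm{Sol}_I(\rho),\ h(\bar z_j)\in \mathrm{dom}_I(G)\text{ for all }j\text{ and all }G\in T_j\}.\tag{1}$$

The *input size* $N$ is the total length of the template, the examples and the tables $\mathrm{Sol}_I(\rho)$. These tables can be computed in polynomial time if every $\beta$ is a single atom or has a bounded number of variables. We write $k$ for the largest arity of a type, or $1$ if all arities are $0$.

A sentence *covers* the examples in which it is true. It *dominates* a second sentence if it covers every positive example that the second covers, and covers no negative example that the second does not.

**Definition 2.3 (Library)** *A* library *is a set $L$ of blocks that contains the children of each of its members. Its blocks of type $t$ form the set $L_t$. A library is* complete *if every feature of the template is dominated by a feature in it. The least size of a complete library is denoted $\mu$.*

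Libraries are stored with pointers from blocks to their children. By (1), all domains in $L$ can be computed in time polynomial in $N$ and $|L|$.

Dominance is the $E^+$-irrelevancy of Kuželka and Železný, and their $E^-$-irrelevancy is obtained by exchanging the classes. We treat one direction. The union of complete libraries for the two directions gives the completeness guarantee stated for RelF.

**Running Example** Fix $n\ge2$. Let $i,j$ range over $[n]=\{1,\dots,n\}$ and $v,w$ over $\{0,1\}$. Take the tree template
$$\mathsf{top}\leftarrow node(y);\,\mathsf{mid}(y),\qquad \mathsf{mid}(x)\leftarrow edge(x,y);\,\mathsf{leaf}(y),\qquad \mathsf{leaf}(x)\leftarrow u_{i,v}(x),$$
with one positive example $I_0$ and one negative example $J_0$:
$$I_0=\{node(a_{i,v}),\ edge(a_{i,v},a_{i,v})\}\cup\{u_{j,w}(a_{i,v}):(j,w)\ne(i,v)\},$$
$$J_0=\{node(c),\ edge(c,c_i)\}\cup\{u_{j,w}(c_i):j\ne i\}.$$
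For non-empty $A\subseteq[n]\times\{0,1\}$, let $M_A$ be the $\mathsf{mid}$ block whose children are the $u_{i,v}$ with $(i,v)\in A$. Its domain in $I_0$ is $\{a_{i,v}:(i,v)\notin A\}$. Its domain in $J_0$ is empty if $A$ contains a pair for every $i$, and is $\{c\}$ otherwise. We call $A$ a *transversal* if it contains exactly one pair for every $i$.

## 3. Relevancy

Let $F$ be an inner block and $S$ a set of blocks of the same type. The inclusion rule drops $F$ in favor of $S$ if some non-empty $T\subseteq S$ satisfies
$$\mathrm{dom}_I(F)\subseteq\bigcap_{G\in T}\mathrm{dom}_I(G)\quad(I\in E^+),\qquad \bigcap_{G\in T}\mathrm{dom}_J(G)\subseteq \mathrm{dom}_J(F)\quad(J\in E^-).\tag{2}$$
Our criterion replaces the whole positive domains in (2) by single witnesses.

**Definition 3.1 (Absorption)** *Fix an inner type, and consider tuples of its arity.*

- *A* selection *$\sigma$ assigns a tuple of terms of $I$ to each $I$ in some subset of $E^+$. A block $F$* accepts *$\sigma$ if $\sigma(I)\in\mathrm{dom}_I(F)$ wherever $\sigma$ is defined.*
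- *A* negative point *is either the symbol $\bot$ or a pair $(J,\bar b)$, where $J\in E^-$ and $\bar b$ is a tuple of terms of $J$. Every block* rejects *$\bot$, and $F$ rejects $(J,\bar b)$ if $\bar b\notin\mathrm{dom}_J(F)$.*
- *A* test *is a pair $(\sigma,b)$ of a selection and a negative point. A block* separates *it if the block accepts $\sigma$ and rejects $b$.*

*A test of type $\mathsf{top}$ is a pair $(P,Q)$ with $P\subseteq E^+$ and $Q\subseteq E^-$. A feature separates it if the feature covers all of $P$ and none of $Q$.*

*Tests are labeled with their types, and a block separates only tests of its own type. Write $\mathrm{sep}(F)$ for the set of tests that $F$ separates, and $\mathrm{sep}(S)=\bigcup_{G\in S}\mathrm{sep}(G)$. We say that $S$* absorbs *$F$ if $\mathrm{sep}(F)\subseteq\mathrm{sep}(S)$.*

A selection is a tuple in the product of some of the positive examples. The point $\bot$ serves only to keep replacements non-empty.

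A set $S$ absorbs a feature $F$ exactly when some feature in $S$ dominates $F$. Indeed, a dominating feature separates every test that $F$ separates. For the converse, use the test formed by the positives that $F$ covers and the negatives that it does not.

For a set $S$ of blocks of one inner type, let $S[\sigma]$ be the set of members that accept $\sigma$.

**Lemma 3.2** *Let $F$ and the members of $S$ have the same inner type. If $S$ absorbs $F$ and $F$ accepts $\sigma$, then $S[\sigma]\ne\emptyset$, and $\bigcap_{G\in S[\sigma]}\mathrm{dom}_J(G)\subseteq\mathrm{dom}_J(F)$ for every $J\in E^-$.*

**Proof** The block $F$ separates $(\sigma,\bot)$, so some member of $S$ does, and that member lies in $S[\sigma]$. If $\bar b\notin\mathrm{dom}_J(F)$, then $F$ separates $(\sigma,(J,\bar b))$. So does some $G\in S$, which means that $G\in S[\sigma]$ and $\bar b\notin\mathrm{dom}_J(G)$. ∎

A local pruning rule sees the domains of the blocks and nothing of what will later be built around them. The next definition describes what such a rule must allow for.

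**Definition 3.3 (Context)** *An* expansion *adds to each example finitely many ground atoms, possibly none, whose predicates do not occur in the template. A* context *is any conjunction of atoms $C(\bar x,\bar w)$. For a non-empty set $T$ of blocks of one inner type, put*
$$C\oplus T=\exists\bar x\,\exists\bar w\,\Big(C\wedge\bigwedge_{G\in T}G(\bar x)\Big).$$

An expansion changes no domain.

**Theorem 3.4** *Let $F$ be an inner block and $S$ a set of blocks of the same type. The following are equivalent.*

*(i) $S$ absorbs $F$.*

*(ii) For every expansion and every context $C$, there is a non-empty $T\subseteq S$ such that $C\oplus T$ dominates $C\oplus\{F\}$ on the expanded examples.*

*If (i) fails, then (ii) fails for a context consisting of one atom.*

**Proof** (i ⇒ ii) In each positive example $I$ covered by $C\oplus\{F\}$, choose a satisfying assignment, and let $\sigma(I)$ be its value on $\bar x$. Then $F$ accepts $\sigma$. Put $T=S[\sigma]$, which is non-empty by Lemma 3.2. The chosen assignments show that $C\oplus T$ covers all these positive examples. By the inclusion in Lemma 3.2, an assignment that witnesses $C\oplus T$ in a negative example also witnesses $C\oplus\{F\}$ there.

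(ii ⇒ i) Suppose that $(\sigma,b)\in\mathrm{sep}(F)\setminus\mathrm{sep}(S)$. Take a new predicate $mark$. Add $mark(\sigma(I))$ to each $I$ on which $\sigma$ is defined, and add $mark(\bar b)$ to $J$ if $b=(J,\bar b)$. Let $C=mark(\bar x)$. Then $C\oplus\{F\}$ covers every marked positive example and no negative example.

Suppose that $C\oplus T$ dominates it, for some non-empty $T\subseteq S$. Each marked example has just one marked tuple, so every $G\in T$ accepts $\sigma$. No member of $S$ separates $(\sigma,b)$, so no $G\in T$ rejects $b$. As $T$ is non-empty, $b\ne\bot$. Hence $b=(J,\bar b)$ and $C\oplus T$ covers $J$, a contradiction. ∎

Condition (2) implies absorption. Every $G\in T$ accepts each selection that $F$ accepts, and each point rejected by $F$ is rejected by some $G\in T$. Theorem 3.4 therefore contains Theorem 4.4(i) of Kuželka and Železný (2009). The gain comes from the order of quantifiers: in (2) one set $T$ must serve all contexts, whereas in Theorem 3.4 it may depend on the context.

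Deciding absorption is coNP-complete. A test certifies failure, and the encoding in the proof of Theorem 6.2(iii) makes DNF tautology a special case, with $F$ encoding the empty conjunction. Nevertheless, absorption yields a polynomial-time filter that is stronger than the inclusion rule. We use the idea of keeping a linear basis of partial solutions (Bodlaender et al., 2015). Our vectors are exponentially long, but their inner products are easy to compute.

**Theorem 3.5** *Let $S$ be a set of blocks of one inner type, given with their domains. Put $d_I=|\bigcup_{F\in S}\mathrm{dom}_I(F)|$. Let $S_0\subseteq S$ result from applying the inclusion rule exhaustively. In polynomial time one can find $S'\subseteq S_0$ with $\mathrm{sep}(S')=\mathrm{sep}(S)$ and*
$$|S'|\le\Big(1+\sum_{J\in E^-}d_J\Big)\prod_{I\in E^+}(1+d_I).$$

**Proof** To check (2) for $F$, it suffices to try the set $T$ of all other remaining blocks whose positive domains contain those of $F$. So $S_0$ is computable in polynomial time. Since (2) implies absorption, $\mathrm{sep}(S_0)=\mathrm{sep}(S)$.

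There are $\prod_{I\in E^+}(1+d_I)$ selections that use only tuples from domains of members of $S$, and no other selection is accepted by a member. Let $\chi_F$ be the real $0/1$ vector that indicates which of these selections $F$ accepts. Counting the selections accepted by both $F$ and $G$ gives
$$\langle\chi_F,\chi_G\rangle=\prod_{I\in E^+}\big(1+|\mathrm{dom}_I(F)\cap\mathrm{dom}_I(G)|\big).$$
These integers have polynomially many bits. Real vectors are linearly independent exactly when their Gram matrix is non-singular, so independence can be tested in polynomial time.

Let $b$ be $\bot$ or one of the $\sum_J d_J$ negative points that lie in some domain. Greedily choose a basis $B_b$ among the vectors of those members of $S_0$ that reject $b$. Let $S'$ consist of all the chosen blocks. The size bound follows from the dimension.

If $F\in S_0$ separates $(\sigma,b)$, then $\chi_F$ lies in the span of $B_b$ and is non-zero at $\sigma$. Some vector of $B_b$ is then non-zero at $\sigma$, and its block separates $(\sigma,b)$. The remaining negative points are rejected by all of $S$, so $B_\bot$ serves for them. ∎

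**Running Example** Let $A$ be a transversal. To drop $M_A$, the inclusion rule needs another block $M_{A'}$ that contains its domain in $I_0$ and excludes $c$. The first requirement gives $A'\subseteq A$, and the second then gives $A'=A$. So all $2^n$ transversal blocks survive. The filter of Theorem 3.5 leaves at most $4n+2$ blocks of type $\mathsf{mid}$.

The exact criterion needs only two. Put $A_v=[n]\times\{v\}$. Both $M_{A_0}$ and $M_{A_1}$ reject every negative point, and every selection is accepted by one of them. Together they absorb all blocks of their type.

Any two complementary transversals would do as well. The uniqueness of the retained set, which holds for the inclusion rule (Kuželka & Železný, 2009, Theorem 4.4(ii)), therefore does not extend to absorption. The set of separated tests, however, does not depend on the order of deletions.

## 4. Saturation

Once a block is deleted, the blocks above it are never formed. We now show that they too are absorbed by what remains.

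**Definition 4.1 (Saturated Library)** *A library is* saturated *if it absorbs every block of the template. The least size of a saturated library is denoted $\kappa$.*

A saturated library is complete, so $1\le\mu\le\kappa$.

Consider a production $\rho$, a set $P\subseteq E^+$, and a family $h=(h_I)_{I\in P}$ with $h_I\in\mathrm{Sol}_I(\rho)$. The family determines selections $\sigma_j(I)=h_I(\bar z_j)$ on $P$. For a library $L$, write
$$\rho\langle L,h\rangle=\rho\big[L_{t_1}[\sigma_1],\dots,L_{t_r}[\sigma_r]\big].$$
This block is defined when all $r$ sets are non-empty.

**Lemma 4.2** *Suppose that $F=\rho[T_1,\dots,T_r]$ separates a test $e$ and that $L$ absorbs every child of $F$. Then, for some $h$, the block $\rho\langle L,h\rangle$ is defined and separates $e$.*

**Proof** If $e=(\sigma,b)$, let $P$ be the set on which $\sigma$ is defined. If $e=(P,Q)$, let $\sigma(I)$ be the empty tuple for $I\in P$. By (1), each $I\in P$ has an assignment $h_I\in\mathrm{Sol}_I(\rho)$ such that $h_I(\bar x)=\sigma(I)$ and $h_I(\bar z_j)\in\mathrm{dom}_I(G)$ for all $j$ and all $G\in T_j$.

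Thus every member of the non-empty set $T_j$ accepts $\sigma_j$. Apply Lemma 3.2 to each member. It shows that $L_{t_j}[\sigma_j]\neq\emptyset$ and that
$$\bigcap_{G'\in L_{t_j}[\sigma_j]}\mathrm{dom}_J(G')\subseteq\bigcap_{G\in T_j}\mathrm{dom}_J(G)\qquad(J\in E^-).$$
So $F'=\rho\langle L,h\rangle$ is defined, and (1) gives $\mathrm{dom}_J(F')\subseteq\mathrm{dom}_J(F)$ for every $J\in E^-$. For $I\in P$, the assignment $h_I$ witnesses $\sigma(I)\in\mathrm{dom}_I(F')$. Hence $F'$ separates $e$. ∎

A *block-wise construction* visits the types in an order that extends $\prec$. At each type it forms all blocks whose children have been retained, and then deletes some of them, one at a time. Deleting an inner block is *safe* if the remaining blocks of its type can replace it in the sense of Theorem 3.4(ii). Deleting a feature is *safe* if a remaining feature dominates it.

**Theorem 4.3** *(i) A library $L$ is saturated if and only if it absorbs every block whose children all lie in $L$. In particular, deciding saturation is in coNP.*

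*(ii) The saturated libraries are exactly the results of block-wise constructions with safe deletions. Hence $\kappa$ is the least number of blocks retained by any such construction.*

**Proof** (i) Necessity is immediate. For sufficiency, use induction along $\prec$. Let a block $F$ separate $e$. By induction, $L$ absorbs the children of $F$. Lemma 4.2 gives a block that separates $e$ and has all its children in $L$. That block is absorbed by assumption, so $e\in\mathrm{sep}(L)$.

Failure of saturation is thus witnessed by a production, subsets $T_j\subseteq L$, and a test. The witness can be checked in polynomial time by (1).

(ii) By Theorem 3.4 and the remark on features after Definition 3.1, a deletion is safe exactly when it leaves the set of separated tests unchanged. The result of a safe construction therefore absorbs every block that was formed, and is saturated by (i).

Conversely, let $L$ be saturated, and suppose that exactly the members of $L$ have been retained at earlier types. Then all of $L_t$ is formed at type $t$. Every other block of that type is absorbed by $L_t$ and can be deleted safely. ∎

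## 5. Algorithm

Theorem 4.3 does not say which safe deletions to make. A choice at one type determines what can be built at later types, and even listing the candidates at one type can take exponential time. Our algorithm chooses blocks at all types together and never lists the candidates. It adapts the randomized halving method of Bshouty et al. (1996), with Theorem 4.3(i) supplying the counterexamples and the stopping rule. Dick and Umans (2009) use randomization and an NP oracle to approximate a related DNF minimization problem.

We use the following theorem of Bellare, Goldreich and Petrank (2000). *For every NP relation there is a randomized algorithm with an NP oracle which, on any instance that has a witness, outputs a uniformly distributed witness in expected polynomial time.*

A test can be written with $\lambda=O(mk\log N)$ bits, so there are at most $2^\lambda$ tests. A library of at most $s$ blocks can be written as a list of at most $s$ entries. Each entry names a production and, for each $j$, a non-empty set of earlier entries of type $t_j$. We pad these *codes* to a common length $\ell(s)$, polynomial in $s$ and $N$. A library may have several codes.

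For a set $X$ of tests, let $V(s,X)$ be the set of such codes whose libraries separate every test in $X$. Membership can be checked in polynomial time. With the oracle we can therefore test $V(s,X)$ for emptiness and sample from it uniformly.

**Algorithm 1** Saturate

1. **for** $s=1,2,4,\dots$ **do**
2. &emsp; $X\leftarrow\emptyset$
3. &emsp; **while** $V(s,X)\ne\emptyset$ **do**
4. &emsp;&emsp; draw $\lambda+2$ independent uniform codes from $V(s,X)$
5. &emsp;&emsp; $L\leftarrow$ the union of their libraries
6. &emsp;&emsp; **if** some block with all its children in $L$ separates a test $e\notin\mathrm{sep}(L)$
7. &emsp;&emsp; **then** add one such $e$ to $X$ **else return** $L$

Line 6 is an NP query, and $e$ is found by prefix search.

**Theorem 5.1** *There is a zero-error randomized algorithm with an NP oracle that, for any template and examples, computes the following in expected time polynomial in $N$ and $\kappa$:*

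*(i) a saturated library with $O(\kappa\,mk\log N)$ blocks;*

*(ii) a complete library with exactly $\mu$ blocks.*

*The algorithm is given neither $\kappa$ nor $\mu$.*

**Proof** (i) A union of libraries is a library, so by Theorem 4.3(i) any output of Algorithm 1 is saturated.

Every test added to $X$ is separated by some block, and hence by every saturated library. So if $s\ge\kappa$, the set $V(s,X)$ never becomes empty. The algorithm therefore uses only values $s<2\kappa$, and its output has fewer than $2\kappa(\lambda+2)$ blocks.

To bound the time, fix one pass through the while loop and write $V=V(s,X)$. Call a test *popular* if the libraries of more than half of the codes in $V$ separate it. A given popular test lies outside $\mathrm{sep}(L)$ with probability less than $2^{-(\lambda+2)}$. By the union bound, with probability at least $3/4$ the library $L$ separates all popular tests. In that event, either the algorithm returns, or the test $e$ is not popular and adding it to $X$ reduces $|V|$ at least by half.

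For fixed $s$, the set $V$ starts with at most $2^{\ell(s)}$ members and never grows. The number of passes is therefore stochastically dominated by a sum of $\ell(s)+1$ independent geometric variables with success probability $3/4$. Each fixed moment of this sum is polynomial in $\ell(s)$. A pass takes expected time polynomial in $N$, $s$ and the number of earlier passes. Summing over $s<2\kappa$ gives the time bound.

(ii) Let $L$ be the library from (i). It is complete and dominance is transitive. So a library $K$ is complete if and only if every feature in $L$ is dominated by a feature in $K$, which can be checked in polynomial time. For $s=1,\dots,|L|$, ask the oracle whether some such $K$ has at most $s$ blocks. The first positive answer occurs at $s=\mu$, and prefix search finds $K$. ∎

Step (ii) is a search by increasing size, as in bounded fitting (ten Cate et al., 2023b). On its own, such a search cannot tell whether a much larger feature would contribute a new relevant column. The saturated library settles that question.

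In a complete library of minimum size, no feature dominates another, because features are never children and the dominated one could be removed. Its features therefore realize each column that is not strictly dominated exactly once, and no other column. The final table is thus unique up to the order of its columns.

## 6. Comparisons and Limits

### 6.1. Earlier Constructions

Consider first a block-wise construction that deletes inner blocks by the inclusion rule and features by dominance. Deleting a block with the same domains as another is a special case. All these deletions are safe, so the construction retains at least $\kappa$ blocks on every input.

The product approach, written in terms of blocks, visits the types in order and adds every defined block $\rho\langle L,h\rangle$. We call the result the *product library*. It is saturated by Lemma 4.2 and induction along $\prec$, so it too has at least $\kappa$ blocks. In particular, $\kappa\le N(N+1)^{|E^+|}$.

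Both constructions can be far from optimal on the same input.

**Theorem 6.1** *For every $n\ge2$ there is an input with a tree template of three types, $N=O(n^2\log n)$ and $\kappa\le4n+3$, on which:*

*(i) a block-wise construction that deletes inner blocks only by the inclusion rule retains at least $2^n$ blocks;*

*(ii) the product library has at least $2^n$ blocks, even after it is filtered by the inclusion rule.*

**Proof** Extend the running example by positive examples $I_1,\dots,I_n$. Each has the terms $0$ and $1$, and contains $node(z)$, $edge(z,z)$ and every $u_{i,v}(z)$ for both terms $z$. Add the productions $\mathsf{leaf}(x)\leftarrow g_{j,w}(x)$. The predicate $g_{j,w}$ holds of every term of every example, except the term $1-w$ of $I_j$.

The blocks $M_{A_0}$ and $M_{A_1}$ have full domains in the new examples, so they still separate every test of type $\mathsf{mid}$. The feature $\exists y\,(node(y)\wedge M_{A_0}(y))$ covers all positives and does not cover $J_0$. These three blocks and the $4n$ leaves form a saturated library.

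(i) Each leaf misses exactly one term of one positive example, and different leaves miss different ones. So the inclusion rule deletes no leaf. Let $A$ be a transversal. A $\mathsf{mid}$ block whose positive domains contain those of $M_A$ has no child $g_{j,w}$, so it has the form $M_{A'}$. The argument in Section 3 now shows that $M_A$ is retained.

(ii) The product library contains all leaves, and none is filtered out. Its $\mathsf{mid}$ blocks correspond to the selections $\sigma$: the block for $\sigma$ has as children all leaves that accept $\sigma$. Every positive term not selected by $\sigma$ is missed by one of these children. The domain of the block in a positive example $I$ is therefore $\{\sigma(I)\}$ if $\sigma(I)$ is defined, and empty otherwise.

If $\sigma$ is defined on all positives, no other $\mathsf{mid}$ block of this library contains these domains. So the blocks for all $2n\cdot2^n$ such selections survive the inclusion rule. ∎

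### 6.2. Lower Bounds

Theorem 5.1 uses an oracle, depends on $\kappa$ rather than $\mu$, and loses a polynomial factor in part (i). We show that each of these is unavoidable under standard assumptions.

Hardness of fitting relational conjunctions is well known (Haussler, 1989; Funk et al., 2019), and our first two reductions are of a familiar kind. The additional requirement here is to keep $\kappa$ or $\mu$ small. The third reduction uses a theorem of Umans (1999): *for some $\delta>0$, it is $\Sigma_2^p$-hard to approximate within a factor $|\varphi|^\delta$ the least number of disjuncts of a DNF formula $\varphi$ whose disjunction is equivalent to $\varphi$.*

**Theorem 6.2** *The following hold already for tree templates, predicates of arity at most two, and one negative example.*

*(i) If a randomized algorithm without an oracle outputs a complete library in time polynomial in $N$ and $\kappa$ with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

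*(ii) If a randomized algorithm with an NP oracle outputs a complete library in time polynomial in $N$ and $\mu$ with probability at least $2/3$, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

*(iii) For some $\varepsilon>0$, approximating $\kappa$ within a factor $N^\varepsilon$ is $\Sigma_2^p$-hard, even on inputs with $\kappa\le N$.*

**Proof** Let the examples be $I_1,\dots,I_p\in E^+$ and $J\in E^-$. Call a feature *perfect* if it covers all positives and does not cover $J$. If a perfect feature exists, every complete library contains one.

In (i) and (ii) we include the productions $\mathsf{top}\leftarrow q_i$ for nullary predicates $q_0,\dots,q_p$. The atom $q_0$ holds in all examples. For $i\ge1$, the atom $q_i$ holds exactly in the positives other than $I_i$. None of these features is perfect, and every feature that is not perfect is dominated by one of them.

(i) Take a CNF formula over $X_1,\dots,X_p$ with at least one clause. Use the productions $\mathsf{top}\leftarrow node(y);\,t(y)$ and $t(x)\leftarrow u_{i,v}(x)$, and let $node$ hold of all terms.

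The example $I_i$ has the terms $0$ and $1$. In it, $u_{i,v}$ holds only of $v$, while $u_{j,v}$ for $j\ne i$ holds of both terms. The terms of $J$ are the clauses, and $u_{i,v}$ holds of a clause unless setting $X_i=v$ satisfies it.

A feature with root $node$ is a non-empty set of settings $X_i=v$. It covers all positives exactly when the set is consistent. It fails to cover $J$ exactly when every clause is satisfied by one of the settings. So a perfect feature exists if and only if the formula is satisfiable.

The $2p$ inner blocks, the features $q_i$, and one perfect feature if there is one, form a saturated library. Hence $\kappa\le3p+2$, and the assumed algorithm decides satisfiability in randomized polynomial time.

(ii) Take a quantified Boolean formula $Q_1X_1\cdots Q_nX_n\,(C_1\wedge\dots\wedge C_p)$ with clauses $C_j$. For $i\in[n]$ and $v\in\{0,1\}$, use the productions
$$\mathsf{top}\leftarrow start(y);\,t_1(y),\qquad t_i(x)\leftarrow f_i(x,y);\,s_i(y),$$
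$$s_i(x)\leftarrow e_{i,v}(x,y);\,t_{i+1}(y),\qquad t_{n+1}(x)\leftarrow ok(x).$$
Unfold a feature with root $start$ into a tree. Each path from the root to a leaf spells a truth assignment through its predicates $e_{i,v}$.

The example $I_j$ has the terms $0$ and $1$, and contains $start(0)$ and $ok(1)$. In it, each $f_i$ is the identity relation. The relation $e_{i,v}$ is the graph of the constant function $1$ if $X_i=v$ satisfies $C_j$, and is the identity otherwise. All these relations are total functions, so the value of every variable of the feature is forced. The feature covers $I_j$ exactly when the assignment on every path satisfies $C_j$.

The example $J$ has the terms $\alpha,\alpha_0,\alpha_1,\omega$. Besides $q_0$, it contains:

- $start(\alpha)$, $ok(\omega)$, and all atoms $f_i(\omega,\omega)$ and $e_{i,v}(\omega,\omega)$;
- for existential $X_i$ and both $v$, the atoms $f_i(\alpha,\alpha)$ and $e_{i,v}(\alpha,\alpha)$;
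- for universal $X_i$ and both $v$, the atoms $f_i(\alpha,\alpha_v)$, $e_{i,v}(\alpha_v,\alpha)$ and $e_{i,v}(\alpha_{1-v},\omega)$.

The term $\omega$ lies in the domain of every inner block. Call a block of type $t_i$ *good* if its domain in $J$ excludes $\alpha$. The block $ok(x)$ is good. For existential $X_i$, a block of type $t_i$ is good exactly when it has a good grandchild. For universal $X_i$, it is good exactly when, for each $v$, it has a child with root $e_{i,v}$ that has a good child.

The feature fails to cover $J$ exactly when it has a good child. By the preceding paragraph, this means that its tree contains a strategy for the existential player: a subtree that takes one value at each existential variable and both values at each universal variable. A perfect feature therefore contains a winning strategy, and conversely a winning strategy is a perfect feature.

If the formula is false, the features $q_i$ form a complete library, so $\mu\le p+1$. Run the assumed algorithm for the time allowed when $\mu\le p+1$. Answer "true" if it has not stopped or if its output contains a perfect feature.

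For a false formula, with probability at least $2/3$ the run stops in time, and we answer "false". For a true formula, with probability at least $2/3$ the uninterrupted run would output a complete library, and we then answer "true" whether or not it is interrupted. This puts a PSPACE-complete problem in $\mathrm{BPP}^{\mathrm{NP}}$.

(iii) Take a DNF formula $\varphi$ over $X_1,\dots,X_p$ whose disjuncts $D_j$ are all satisfiable. Use one production $t(x)\leftarrow d_j(x)$ for each disjunct, together with $\mathsf{top}\leftarrow q_0$. The example $I_i$ contains $d_j(v)$, for $v\in\{0,1\}$, exactly when $D_j$ is consistent with $X_i=v$. The example $J$ is empty.

Selections are partial truth assignments, and $\bot$ is the only negative point. The block $d_j$ accepts exactly the partial assignments that extend to a model of $D_j$. So a library is saturated if and only if it contains $q_0$ and the disjunction of its $D_j$ is equivalent to $\varphi$. Thus $\kappa$ exceeds the optimum in Umans's problem by one. Also $\kappa\le N$, and $N$ is polynomial in $|\varphi|$, which proves the claim. ∎

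## 7. Conclusions

Absorption characterizes the blocks that can be replaced in every context, including contexts over new predicates. It applies to cyclic as well as tree-shaped features and is preserved under composition. It can leave exponentially fewer blocks than the inclusion rule or the product construction. With an NP oracle, a complete library of minimum size can be found in expected time polynomial in the input size and in the number of blocks left by the best safe pruning.

The retained blocks are no longer unique, although the final table is. Our results are theoretical, and we have not measured the savings on benchmark data. The filter of Theorem 3.5 is the natural first candidate for such a study, since it needs no oracle and uses only domains that RelF already computes.
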